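# Rough coupling gains make connected networks of Lipschitz parabolic agents exactly synchronizable from the boundary of one agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parabolic agents on a smooth bounded domain of any dimension. They are coupled inside the domain, and only some of them have a Neumann boundary control. We show that an arbitrarily small, prescribed, rough modulation in time of the agents' coupling gains leaves connectivity as the only obstruction to synchronization. For all globally Lipschitz reaction terms, the followers can then be brought exactly onto the leader, in any time and from any initial state, if and only if the graph is leader-connected. The controls are computed from the model, including the leader's trajectory in the nonlinear case. The gains can be Hölder continuous of any order below one. With one controlled agent, Lipschitz gains of one sign that stay away from zero fail for some heterogeneous linear agents. For undirected graphs with one gain per edge, we also obtain finite-time synchronization by boundary output feedback.

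## I. Introduction

### A. Background and contributions

A basic question in network control is whether acting on a few agents can make all the others follow a leader. For parabolic agents, synchronizing protocols have been designed with distributed actuation [1] and with boundary actuation [2], including for semilinear dynamics [3].

Kabalan, Ferrante, Casadei, Cristofaro and Prieur [4] studied $N$ copies of $z_t=z_{xx}+\alpha z+f$ on $(0,1)$. Only $s$ of these agents have a boundary input, and the rest are reached through in-domain coupling. For a connected network, they obtain exponential synchronization when $\alpha<s\pi^2/(4N)$ and the coupling gain is suitably chosen. They name nonlinear agents and the role of the topology as directions for further work.

Going further means controlling a parabolic system from the boundary with fewer controls than equations. With distributed controls, Carleman estimates handle cascade systems with arbitrary bounded potentials [5]. Boundary control, studied mostly with Dirichlet inputs, behaves differently. Even in one dimension, resonances between the coupling and the Laplacian can destroy controllability [6], [7], and unequal diffusivities can create a positive minimal control time [8]. In higher dimension, null controllability has been obtained under geometric control conditions [9] and on cylinders [10]; see [11] for approximate controllability. We know of no boundary result for such systems that allows arbitrary bounded potentials or arbitrary globally Lipschitz nonlinearities.

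In [4] the coupling gains are design parameters. We use this freedom by letting them depend on time, and obtain three results.

i) For gains that are *rough* (Assumption 1), exact synchronizability for all globally Lipschitz agents is equivalent to an algebraic condition on the network (Theorem 2). With one gain per agent, the condition is leader-connectedness. No restriction is placed on the Lipschitz constant, the coupling strength, the diffusivities, the controlled boundary patch or the time $T$. The control cost is at most $e^{C/T}$ for $T\le1$, as for a single heat equation.

ii) The regularity threshold is sharp for one controlled agent and gains of one sign bounded away from zero. Gains that work for all such agents exist in $C^\sigma$ for each $\sigma<1$, and none is Lipschitz (Theorem 3).

iii) For symmetric couplings satisfying the same condition, a model-based boundary output feedback synchronizes the network in finite time (Theorem 4). On undirected leader-connected graphs, edge gains with finitely many harmonics give any prescribed exponential rate.

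The main new step is Lemma 3. It shows that under rough coupling, the boundary trace of one component determines the traces of its neighbors with Hölder stability. Separating the coefficients of a rough signal from a smoother remainder is the idea behind Norris' lemma, its pathwise version [12], and the observable noises of [13]. The telescoping argument that we use afterwards is from [14], and the fixed-point argument follows [15]. For finite-dimensional networks, the benefit of time-varying links is discussed in [16].

Section II states the problem and reduces it to an observability inequality, which is proved in Section III. Section IV contains the synchronization results, Section V gives examples, and Section VI concludes.

### B. Preliminaries

*1) Notation.* The set $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded, open, connected and smooth, with outer normal $\nu$. The set $\Gamma\subset\partial\Omega$ is nonempty and relatively open. The setting of [4] is $\Omega=(0,1)$, $\Gamma=\{0\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\mathbf b_1,\dots,\mathbf b_N$ for the canonical basis of $\mathbb R^N$. Second differences are denoted by
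$$\mathsf D_hW(t)=W(t+h)-2W(t)+W(t-h).$$
Solutions are weak solutions in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$.

*2) Graph theory.* The followers form a directed graph with Laplacian $L=(l_{ij})$. For $i\ne j$, $l_{ij}=-1$ if there is an edge from $j$ to $i$, and $l_{ij}=0$ otherwise. The rows of $L$ sum to zero. Controlled agents are called *pinned*, and $M$ is the diagonal matrix with $M_{ii}=1$ if $i$ is pinned and $M_{ii}=0$ otherwise. The graph is *leader-connected* if every agent can be reached from a pinned one. In a connected undirected graph, any single pinned agent suffices.

*3) Heat equations.* Let $S(r)$ be the Neumann heat semigroup on $\Omega$, with kernel $p_r$. We use three classical facts. In the first two, $r>0$ ranges over a bounded interval.

**(S1)** $S(r)1=1$, and $|\partial_r^jp_r(x,y)|\le Cr^{-j-d/2}e^{-|x-y|^2/(Cr)}$ for $j=0,1,2$ [17, Ch. 6].

**(S2)** $\|S(r)\eta\|_{C^{1,2\theta-1}(\overline\Omega)}\le Cr^{-\theta}\|\eta\|_\infty$ for $1/2<\theta<1$ [18, Sec. 3.1].

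**(S3)** Let $O$ be a smooth bounded connected domain, $O_0\subset O$ a ball, $\mathcal B$ a positive diagonal matrix and $Q(x,t)$ a bounded matrix. The system
$$\partial_ty=\mathcal B\Delta y+Qy+v1_{O_0},\qquad \partial_\nu y=0,$$
with a control in *every* equation, can be driven to zero in any time $\tau\le1$ with $\|v\|_{L^2}\le e^{C/\tau}\|y(0)\|$. The constant depends on $Q$ only through $\|Q\|_\infty$. This follows by adding the scalar Carleman inequalities of [19], [20] and absorbing the zero-order terms.

## II. Problem statement

The followers and the leader obey
$$
\begin{aligned}
\partial_tz_i&=\beta\Delta z_i+\varphi(z_i)+g_i(t)\sum_jl_{ij}z_j+f,&\partial_\nu z_i&=M_{ii}u_i1_\Gamma,\\
\partial_tz_l&=\beta\Delta z_l+\varphi(z_l)+f,&\partial_\nu z_l&=0,
\end{aligned}\tag{1}
$$
where $\varphi$ is globally Lipschitz. The errors $e_i=z_i-z_l$ solve a system of the form
$$
\partial_te=\mathcal B\Delta e+F(x,t,e)+\sum_{k=1}^mw_k(t)L_ke,\qquad \partial_\nu e=Mu1_\Gamma. \tag{2}
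$$
We study (2) for arbitrary constant matrices $L_k$. The cases of interest are:

- *node gains*, as in (1): $w_k=g_k$ and $L_k=\mathbf b_k\mathbf b_k^TL$;
- *edge gains* on an undirected graph: one matrix $(\mathbf b_i-\mathbf b_j)(\mathbf b_i-\mathbf b_j)^T$ for each edge;
- *a common gain*: $m=1$ and $L_1=L$.

We consider two classes of agents, with an arbitrary constant $\ell$.

**(N)** $\mathcal B=\operatorname{diag}(\beta_i)$ with $\beta_i>0$. Each component $F_i=F_i(x,t,e_i)$ is measurable, is $\ell$-Lipschitz in $e_i$, and vanishes at $e_i=0$.

**(L)** $\mathcal B=\beta I$ with $\beta>0$, and $F=A(x,t)e$. The matrix $A$ satisfies $\|A(t)\|_\infty\le\ell$ and $\|A(t)-A(s)\|_\infty\le\ell|t-s|$.

System (1) belongs to (N), with $F_i=\varphi(z_l+e_i)-\varphi(z_l)$. The agents of [4] belong to both classes.

The network is *exactly synchronizable in time $T$* if, for every $e(0)\in L^2(\Omega)^N$, some $u\in L^2(\Gamma\times(0,T))^N$ gives $e(T)=0$. The error then stays zero without further control. The gains are design signals, known in advance.

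**Assumption 1 (rough gains).** The function $w=(w_1,\dots,w_m)$ is bounded and measurable on the time interval considered. There are $\sigma\in(0,1)$ and $\kappa>0$ such that its primitive $W$ satisfies
$$
\max_{[t-h,t+h]\subset J}|v\cdot\mathsf D_hW(t)|\ge\kappa\,\epsilon^{1+\sigma}|v| \tag{3}
$$
for all $v\in\mathbb R^m$ and all closed subintervals $J$ of length $\epsilon\le1$.

This is an averaged form of the Hölder roughness of [12]. It suffices to check it for small $\epsilon$. It is preserved by time reversal and by $w\mapsto g^0+\varepsilon w$, for constant $g^0$ and $\varepsilon\neq0$.

**Lemma 1.** *(a) Let $0<\sigma<1$, and let $\omega$ be an even integer with $\omega^{1-\sigma}\ge6$. The $2\pi$-periodic $C^\sigma$ functions*
$$
w_k(t)=\sum_{n\ge1,\ n\equiv k\ (\mathrm{mod}\ m)}\omega^{-\sigma n}\cos(\omega^nt) \tag{4}
$$
*satisfy Assumption 1 on $\mathbb R$.*

*(b) Almost every path of an $m$-dimensional Brownian motion satisfies Assumption 1 on every interval $[0,T]$.*

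*Proof.* (a) Choose $k$ with $|v_k|$ maximal, and the least positive $n\equiv k$ such that $h=\pi\omega^{-n}\le\epsilon/3$. Then $\omega^{-n}\ge\epsilon\omega^{-m}/(3\pi)$. There is $t$ with $[t-h,t+h]\subset J$ and $|\sin\omega^nt|=1$.

The quantity $|\mathsf D_h\sin(\omega^jt)|$ is zero for $j>n$, equals $4$ for $j=n$, and is at most $\pi^2\omega^{2(j-n)}$ for $j<n$. Hence
$$|v\cdot\mathsf D_hW(t)|\ge(4-\pi^2/5)\,|v_k|\,\omega^{-(1+\sigma)n},$$
which gives (3).

(b) Divide a dyadic interval of length $2^{-n}$ into $mn^2$ pieces of equal length $2h$. At their midpoints, the vectors $h^{-3/2}\mathsf D_hW$ are independent with law $\mathcal N(0,\frac23I)$. Arrange them into $n^2$ square matrices. Each has least singular value at least $1$ with a probability $p>0$ that depends only on $m$.

Since $\sum_n2^n(1-p)^{n^2}<\infty$, almost surely every sufficiently short dyadic interval in $[0,T]$ carries such a matrix. For each $v$, one of its columns gives $|v\cdot\mathsf D_hW|\ge h^{3/2}|v|/\sqrt m$. This proves (3) for every $\sigma\in(1/2,1)$. ∎

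The topology enters through two subspaces of $\mathbb R^N$.

- $\mathcal K$ is the smallest subspace that contains the range of $M$ and is invariant under every $L_k$.
- $\mathcal Z$ is the smallest subspace that contains the range of $M$ and satisfies: if $\mathbf b_i\in\mathcal Z$, then $L_k\mathbf b_i\in\mathcal Z$ for every $k$.

The first is the controllable subspace of a switched linear system [21]. The second is a linear version of zero forcing [22].

We now reduce synchronization to an estimate for the adjoint system
$$
\partial_t\phi=\mathcal B\Delta\phi+\Big(A(x,t)+\sum_kw_k(t)L_k\Big)^T\phi,\qquad\partial_\nu\phi=0. \tag{5}
$$
A *potential of class (N)* is a measurable diagonal $A$ bounded by $\ell$. A *potential of class (L)* is a matrix as in (L), and in that case $\mathcal B=\beta I$. Both classes are invariant under transposition and time reversal.

**Proposition 1.** *Suppose that, with $w$ replaced by $w(T-\cdot)$, all solutions of (5) satisfy*
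$$
\|\phi(T)\|\le\Lambda\int_0^T\!\!\int_\Gamma|M\phi| \tag{6}
$$
*for every potential of class (N), respectively (L). Then (2) is exactly synchronizable in time $T$ for all agents of that class, with $\|\mathcal Bu\|_\infty\le\Lambda\|e(0)\|$.*

*Proof.* First let $F=Ae$, and let $\phi$ solve (5) with time-reversed coefficients. Then
$$\langle e(T),\phi(0)\rangle-\langle e(0),\phi(T)\rangle=\int_0^T\!\!\int_\Gamma\mathcal Bu(t)\cdot M\phi(T-t).$$
By (6), the functional $M\phi|_\Gamma\mapsto-\langle e(0),\phi(T)\rangle$ is well defined on a subspace of $L^1$, with norm at most $\Lambda\|e(0)\|$. A Hahn–Banach extension gives the control.

Now let $F$ be of class (N). For $n\ge1$ and $\bar e\in L^2(\Omega\times(0,T))^N$, set
$$a_i^n[\bar e]=\frac{F_i(x,t,\bar e_i)\,\bar e_i}{\bar e_i^2+1/n}.$$
Then $|a_i^n[\bar e]|\le\ell$ and $|a_i^n[\bar e]\bar e_i-F_i(x,t,\bar e_i)|\le\ell/\sqrt n$.

Let $\Phi_n(\bar e)$ be the set of trajectories of the linear system with potential $\operatorname{diag}(a_i^n[\bar e])$ that join $e(0)$ to $0$ with $\|\mathcal Bu\|_\infty\le\Lambda\|e(0)\|$. This set is nonempty and convex. By the energy estimate and the Aubin–Lions lemma, it lies in a compact convex subset of $L^2$ independent of $n$ and $\bar e$.

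The graph of $\Phi_n$ is closed, because along subsequences the potentials converge boundedly almost everywhere and the controls converge weakly-$*$. Kakutani's theorem gives $e^n\in\Phi_n(e^n)$. By the same compactness, a subsequence of $(e^n)$ converges to a solution of (2) with $e(T)=0$ and the stated bound on the control. ∎

## III. Partially observed parabolic systems

In this section, Assumption 1 holds and $\phi$ solves (5) on $[0,\tau]$, where $\tau\le1$. The potential is of class (N) or (L), and $\|\phi(0)\|=1$. Fix $\theta$ with $\max(\sigma,1/2)<\theta<1$.

Constants $C$ depend only on $\Omega,\Gamma,\mathcal B,M,L_k,\ell,\|w\|_\infty,\sigma,\kappa$ and on fixed auxiliary choices. We write $C_\tau$ for any constant of the form $C\tau^{-C}$.

**Lemma 2.** *For $s,t\in[\tau/4,\tau]$, $0<r\le\max_i\beta_i$ and $j=1,2$,*
$$
\begin{gathered}
\|\phi(t)\|_{C^{1,2\theta-1}}\le C_\tau,\qquad\|\phi(t)-\phi(s)\|_\infty\le C_\tau|t-s|^\theta,\\
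\|S(r)\phi(t)-\phi(t)\|_\infty+r^j\|\partial_r^jS(r)\phi(t)\|_\infty\le C_\tau r^\theta .
\end{gathered}
$$
*Moreover, $\partial_\nu\phi(t)=0$ holds pointwise.*

*Proof.* Duhamel's formula reads
$$\phi_i(t)=S(\beta_i(t-t_*))\phi_i(t_*)+\int_{t_*}^tS(\beta_i(t-s))\Theta_i(s)\,ds,\qquad|\Theta|\le C|\phi|.$$
Use it finitely many times with the $L^p$–$L^q$ bounds from (S1), where $1/p-1/q<2/d$. This gives $\|\phi(t)\|_\infty\le C_\tau$ on $[\tau/8,\tau]$.

Now take $t_*=\tau/8$. The first estimate and the boundary condition follow from (S2). By (S1),
$$\|\partial_r^jS(r)\phi(t)\|_\infty\le C_\tau+C_\tau\int_0^1(r+s)^{-j}ds\le C_\tau r^{\theta-j}.$$
Integrating the case $j=1$ bounds $S(r)\phi(t)-\phi(t)$. Duhamel's formula between $s$ and $t$ then gives the Hölder bound in time. ∎

Call a unit vector $\xi$ *admissible* if it is one of the $\mathbf b_i$ in case (N). In case (L), every unit vector is admissible. The next lemma transfers boundary information from $\xi$ to all the vectors $L_k\xi$.

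**Lemma 3.** *Let $\Gamma',\Gamma''$ be relatively open in $\partial\Omega$, with $\overline{\Gamma''}\subset\Gamma'$. Let $\tau/4\le t'<t''\le\tau$, with $t''-t'=\tau/(4N)$. For admissible $\xi$, put*
$$\psi=\xi\cdot\phi,\qquad\psi_k=(L_k\xi)\cdot\phi,\qquad\delta=\sup_{\Gamma'\times[t',\tau]}|\psi|.$$
*Then, for every $k$,*
$$\sup_{\Gamma''\times[t'',\tau]}|\psi_k|\le C_\tau\delta^{\mu_0},\qquad\mu_0=\frac{\theta-\sigma}{1+\theta}.$$

*Proof.* An admissible vector satisfies $\mathcal B\xi=\beta\xi$ for some $\beta>0$. Therefore
$$\partial_t\psi=\beta\Delta\psi+R+\sum_kw_k(t)\psi_k,\qquad R=(A\xi)\cdot\phi.$$
Fix $(x_0,t_0)\in\Gamma''\times[t'',\tau]$ and set $v_k=\psi_k(x_0,t_0)$. We will show that $v\cdot W$ has small second differences near $t_0$.

*Step 1: the potential term.* Let $R_0=0$ in case (N), and $R_0=R(\cdot,t_0)$ in case (L). We claim that, on $\Omega\times[t',\tau]$,
$$
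|R(y,s)-R_0(y)|\le C_\tau\big(\delta+|y-x_0|^{2\theta}+|s-t_0|^\theta\big). \tag{7}
$$
In case (L), this follows from the time regularity of $A$ and $\phi$.

In case (N), we have $|R|\le\ell|\psi|$. If $y$ is close to $x_0$, its nearest boundary point $\bar y$ lies in $\Gamma'$. The segment from $\bar y$ to $y$ is normal to the boundary, and $\partial_\nu\psi(\bar y,s)=0$. Lemma 2 then gives
$$|\psi(y,s)|\le\delta+C_\tau|y-\bar y|^{2\theta}\le\delta+C_\tau|y-x_0|^{2\theta}.$$
For the remaining $y$, the distance $|y-x_0|$ is bounded below, and (7) follows from $|\psi|\le C_\tau$.

*Step 2: isolating the gains.* Since $S(r)1=1$, Duhamel's formula gives
$$
\psi(x_0,t)-v\cdot\big(W(t)-W(t')\big)=H(t)+\int_{t'}^tq(t-s,s)\,ds, \tag{8}
$$
where
$$
\begin{aligned}
H(t)&=\Big[S(\beta(t-t'))\psi(t')+\int_0^{t-t'}S(\beta r)R_0\,dr\Big](x_0),\\
q(r,s)&=\Big[S(\beta r)\Big(R(s)-R_0+\sum_kw_k(s)\big(\psi_k(s)-v_k\big)\Big)\Big](x_0).
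\end{aligned}
$$
For $j=0,1,2$, we have
$$
|\partial_r^jq(r,s)|\le C_\tau r^{-j}\big(\delta+r^\theta+|s-t_0|^\theta\big). \tag{9}
$$
For the term $R-R_0$, this follows by integrating (7) against the Gaussian bound in (S1). For the other terms, write
$$[S(\beta r)(\psi_k(s)-v_k)](x_0)=[S(\beta r)\psi_k(s)-\psi_k(s)](x_0)+\psi_k(x_0,s)-\psi_k(x_0,t_0)$$
and apply Lemma 2.

*Step 3: second differences.* Let $0<\epsilon\le(t''-t')/4$ and $J=[t_0-\epsilon,t_0]$. By (S1), $|H''|\le C_\tau$ on $J$. For $t\in J$, split the integral in (8) at $s=t_0-2\epsilon$.

By (9), the part over $[t_0-2\epsilon,t]$ is bounded by $C_\tau\epsilon(\delta+\epsilon^\theta)$.

On the other part, $(t_0-s)/2\le t-s\le t_0-s$. This part is therefore twice differentiable in $t\in J$, with second derivative at most
$$C_\tau\int_{2\epsilon}^1\rho^{-2}(\delta+\rho^\theta)\,d\rho\le C_\tau(\delta\epsilon^{-1}+\epsilon^{\theta-1}).$$

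Finally, $|\psi(x_0,t)|\le\delta$ on $J$. Applying $\mathsf D_h$ to (8), we obtain
$$|v\cdot\mathsf D_hW(t)|\le C_\tau(\delta+\epsilon^{1+\theta})\qquad\text{whenever }[t-h,t+h]\subset J.$$

*Step 4: roughness.* By (3),
$$|v|\le C_\tau\big(\delta\epsilon^{-1-\sigma}+\epsilon^{\theta-\sigma}\big).$$
If $\delta=0$, let $\epsilon\to0$. Otherwise, take $\epsilon=\frac14(t''-t')(\delta/C'_\tau)^{1/(1+\theta)}$, where $C'_\tau$ is the bound on $|\phi|$ from Lemma 2. This gives $|v|\le C_\tau\delta^{\mu_0}$. ∎

Once all boundary traces are known, the state is recovered by the usual extension of the domain.

**Lemma 4.** *For every nonempty relatively open $\Gamma'\subset\partial\Omega$,*
$$\|\phi(\tau)\|\le e^{C/\tau}\sup_{\Gamma'\times[\tau/2,\tau]}|\phi|.$$

*Proof.* Push a compact part of $\Gamma'$ outward. This gives a smooth connected domain $O\supset\Omega$ such that $O\setminus\overline\Omega$ contains a ball $O_0$. Let $Q(t)=(A+\sum_kw_kL_k)(\tau-t)$, extended by zero to $O$.

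Given $y_0\in L^2(\Omega)^N$, solve $\partial_ty=\mathcal B\Delta y+Qy$ in $\Omega$ with zero Neumann data until time $\tau/4$. Then $\|y(\tau/4)\|_{H^1}\le C_\tau\|y_0\|$. Extend this state to $H^1(O)$, and use (S3) to drive it to zero at time $\tau/2$. By maximal regularity, the norm of $y$ in $L^2(\tau/4,\tau/2;H^2(O))$ is at most $e^{C/\tau}\|y_0\|$.

The restriction of $y$ to $\Omega$ has no interior source. Its normal derivative is supported in $\Gamma'$ and has $L^2$ norm at most $e^{C/\tau}\|y_0\|$. The lemma follows from the identity
$$\langle y_0,\phi(\tau)\rangle=-\int_0^{\tau/2}\!\!\int_{\Gamma'}\mathcal B\,\partial_\nu y(t)\cdot\phi(\tau-t).\qquad∎$$

We can now prove the observability inequality.

**Theorem 1.** *Let Assumption 1 hold on $[0,T]$, with $T\le1$. Suppose that the potential is of class (N) and $\mathcal Z=\mathbb R^N$, or that it is of class (L) and $\mathcal K=\mathbb R^N$. Then every solution of (5) satisfies (6) with $\Lambda=e^{C/T}$.*

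*Proof. Step 1: propagation through the network.* Let $\tau\le T$ and $\|\phi(0)\|=1$. Let $\mathcal V_0$ be the range of $M$, and define
$$\mathcal V_{n+1}=\mathcal V_n+\operatorname{span}\{L_k\xi:\ 1\le k\le m,\ \xi\in\mathcal V_n\text{ admissible}\}.$$
Within $N$ steps, this sequence reaches $\mathcal Z$ in case (N) and $\mathcal K$ in case (L). Hence $\mathcal V_N=\mathbb R^N$.

Choose nonempty relatively open sets with $\overline{\Gamma_0}\subset\Gamma$ and $\overline{\Gamma_{n+1}}\subset\Gamma_n$. If $d=1$, all of them can equal $\Gamma$. Let $\Pi_n$ be the orthogonal projection onto $\mathcal V_n$, and set
$$t_n=\frac\tau4+\frac{n\tau}{4N},\qquad\delta_n=\sup_{\Gamma_n\times[t_n,\tau]}|\Pi_n\phi|.$$
Finitely many admissible vectors suffice to generate $\mathcal V_{n+1}$. Applying Lemma 3 to each of them, and using $\delta_n\le C_\tau$, we get $\delta_{n+1}\le C_\tau\delta_n^{\mu_0}$.

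Write $Y(s,t)=\int_s^t\int_\Gamma|M\phi|$. The energy estimate gives $Y(0,\tau)\le C$. Average over boundary space-time neighborhoods of radius $\epsilon\le\tau/C$, whose measure is at least $\epsilon^d/C$. Lemma 2 gives
$$\delta_0\le C_\tau\epsilon^\theta+C\epsilon^{-d}Y(0,\tau).$$
Optimizing in $\epsilon$ yields $\delta_0\le C_\tau Y(0,\tau)^{\theta/(\theta+d)}$. Thus $\delta_N\le C_\tau Y(0,\tau)^\mu$, where $\mu=\mu_0^N\theta/(\theta+d)$.

Apply Lemma 4 on $\Gamma_N$. By homogeneity and translation in time, every solution satisfies
$$
\|\phi(t)\|\le e^{C_0/(t-s)}\,Y(s,t)^\mu\,\|\phi(s)\|^{1-\mu},\qquad0\le s<t\le T, \tag{10}
$$
with a fixed constant $C_0$.

*Step 2: telescoping.* Put
$$T_n=T(1+\mu/2)^{-n},\qquad\tau_n=T_n-T_{n+1},\qquad\rho_n=e^{-2C_0/(\mu\tau_n)}.$$
By (10) and Young's inequality, for every $\eta>0$,
$$\|\phi(T_n)\|\le\eta\|\phi(T_{n+1})\|+\eta^{-(1-\mu)/\mu}e^{C_0/(\mu\tau_n)}\,Y(T_{n+1},T_n).$$
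Take $\eta=\rho_{n+1}/\rho_n=e^{-C_0/\tau_n}$ and multiply by $\rho_n$. This gives
$$\rho_n\|\phi(T_n)\|-\rho_{n+1}\|\phi(T_{n+1})\|\le Y(T_{n+1},T_n).$$
Summing over $n\ge0$, we obtain $\rho_0\|\phi(T)\|\le Y(0,T)$, which is (6). ∎

## IV. Necessary and sufficient conditions for synchronization

### A. Rough gains

**Theorem 2.** *Let $T>0$, and let Assumption 1 hold on $[0,T]$.*

*(i) Network (2) is exactly synchronizable in time $T$ for all agents of class (N), with all $\ell$, if and only if $\mathcal Z=\mathbb R^N$.*

*(ii) It is exactly synchronizable in time $T$ for all agents of class (L) if and only if $\mathcal K=\mathbb R^N$. If $\mathcal K\ne\mathbb R^N$, this fails already for $F=\alpha e$, whatever $\alpha\in\mathbb R$.*

*When the relevant condition holds and $T\le1$, the control can be chosen with $\|u\|_\infty\le e^{C/T}\|e(0)\|$. The constant depends on $F$ only through $\ell$.*

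*Proof.* For sufficiency we may assume $T\le1$. Apply Theorem 1 to the time-reversed gains, and then Proposition 1.

Suppose $\mathcal Z\ne\mathbb R^N$, and let $\mathcal I=\{i:\mathbf b_i\in\mathcal Z\}$. For $j\notin\mathcal I$, the $j$-th coordinate does not vanish identically on $\mathcal Z^\perp$. Hence there is $p\in\mathcal Z^\perp$ with $p_j\neq0$ for all $j\notin\mathcal I$. For $i\in\mathcal I$, we have $p_i=0$ and $(L_k^Tp)_i=p\cdot L_k\mathbf b_i=0$. Define the bounded potentials
$$a_i=0\quad(i\in\mathcal I),\qquad a_j(t)=-\frac1{p_j}\sum_kw_k(t)(L_k^Tp)_j\quad(j\notin\mathcal I).$$
Then $(\operatorname{diag}(a_i)+\sum_kw_kL_k)^Tp=0$ and $Mp=0$. For the agents $F_i=a_ie_i$, the quantity $\int_\Omega p\cdot e$ is therefore constant under every control.

Now suppose $\mathcal K\ne\mathbb R^N$, $\mathcal B=\beta I$ and $F=\alpha e$. The orthogonal projection $\Pi$ onto $\mathcal K^\perp$ satisfies $\Pi M=0$ and $\Pi L_k=\Pi L_k\Pi$. Thus $\Pi\int_\Omega e$ solves a homogeneous linear differential equation. It cannot reach zero from a nonzero value. ∎

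**Corollary 1.** *Let Assumption 1 hold.*

*(a) With node gains, or with edge gains on an undirected graph, exact synchronizability for all agents of class (N) is equivalent to leader-connectedness.*

*(b) With a common gain, exact synchronizability for all agents of class (L) is equivalent to*
$$\operatorname{rank}[M,LM,\dots,L^{N-1}M]=N.$$

*Proof.* For node gains, $L_k\mathbf b_i=l_{ki}\mathbf b_k$. For edge gains, the matrix of the edge $\{i,j\}$ maps $\mathbf b_i$ to $\mathbf b_i-\mathbf b_j$. In both cases, $\mathcal Z$ is spanned by the $\mathbf b_j$ with $j$ reachable from a pinned agent. For a common gain, $\mathcal K$ is the range of the Kalman matrix. ∎

**Remark 1.** Take any nominal node gains $g^0$, any $\varepsilon\ne0$, and $g=g^0+\varepsilon w$ with $w$ as in (4). This single choice works for every leader-connected graph on $N$ nodes, every $\Omega$ and $\Gamma$, every $T$, and every globally Lipschitz $\varphi$ in (1). The same is true for almost every Brownian path $w$, provided the path is known to the controller.

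**Remark 2.** Theorem 2(ii) also applies outside network problems. Let $(L_1,\mathbf b_1)$ be a controllable pair and $w$ a rough scalar function. Every system $\partial_te=\Delta e+A(x)e$ with bounded $A$ becomes null controllable, by a Neumann control on its first component, once $\varepsilon w(t)L_1e$ is added with any $\varepsilon\ne0$.

### B. Lipschitz gains

The exponent $\sigma$ in Lemma 1(a) can be arbitrarily close to one. The next result shows that the endpoint fails.

**Theorem 3.** *Let $N\ge2$, let agent $1$ be the only pinned agent, and let $w$ be bounded on $I=[0,T]$ or $I=[0,\infty)$. Suppose that*
$$c(t)=\sum_{j\ne1}\sum_kw_k(t)(L_k)_{j1}$$
*is Lipschitz and that $\inf_I|c|>0$. Then there are linear agents of class (N), for some $\ell$, and an initial error such that $\inf_{t\in I}\|e(t)\|>0$ for every control. This holds even if $\Gamma=\partial\Omega$.*

On a leader-connected graph, the hypothesis on $c$ holds for node, edge or common gains that are Lipschitz, of one sign, and bounded away from zero. In particular, it holds for constant attractive gains.

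*Proof.* Let $\varrho$ be the distance to $\partial\Omega$. Choose $\chi\in C^\infty(\overline\Omega)$, positive in $\Omega$, such that near the boundary
$$\chi=\tfrac12\varrho^2-\tfrac16\varrho^3\Delta\varrho.$$
Since $|\nabla\varrho|=1$ there, $\Delta\chi=1+O(\varrho^2)$. Thus $|\Delta\chi-1|\le C\chi$ in $\Omega$, and $\chi=\partial_\nu\chi=0$ on $\partial\Omega$.

Set $\phi_1=\chi/\beta_1$ and $\phi_j=-1/c(t)$ for $j\ne1$. Let
$$E=\partial_t\phi+\mathcal B\Delta\phi+\sum_kw_kL_k^T\phi.$$
Then $E_1=\Delta\chi-1+O(\chi)=O(\phi_1)$. For $j\ne1$, the function $E_j$ is bounded and $|\phi_j|$ is bounded below. Hence all the potentials $a_i=-E_i/\phi_i$ are bounded.

Take $F_i=a_ie_i$. Integration by parts gives
$$\frac d{dt}\langle e,\phi\rangle=\beta_1\int_\Gamma u_1\phi_1=0.$$
Since $\phi$ is bounded, the initial error $e(0)=\phi(0)$ has the required property. ∎

### C. Boundary output feedback

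Add a disturbance $\zeta(x,t)$ to the right-hand side of the equation in (2). Suppose that the only measurement is
$$y=Me|_\Gamma+\eta,$$
where $\eta$ is noise. Fix $T\le1$, and set
$$I_n=[2nT,(2n+2)T],\qquad d_n=\|\zeta\|_{L^2(\Omega\times I_n)}+\|\eta\|_{L^2(\Gamma\times I_n)}.$$

**Theorem 4.** *Let Assumption 1 hold on $[0,\infty)$, and let the matrices $L_k$ be symmetric. Suppose that the agents are of class (N) with $\mathcal Z=\mathbb R^N$, or of class (L) with $\mathcal K=\mathbb R^N$. There is a control law, causal in $y$ and using the model $(F,w)$ on the current interval $I_n$, such that*
$$
\|e((2n+2)T)\|\le C_1d_n,\qquad\sup_{I_n}\|e\|\le C_1\big(\|e(2nT)\|+d_n\big). \tag{11}
$$
*The constant $C_1$ is independent of $n$ and depends on $F$ only through $\ell$. In particular, without disturbance or noise, $e(t)=0$ for all $t\ge2T$.*

*Proof.* Consider two solutions of (2) with $u=0$ and $\zeta=0$ on the first half of $I_n$. Their difference solves a linear system whose potential is in the same class. Since $L_k=L_k^T$, this system has the form (5).

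By Theorem 1, the map from the output $Me|_\Gamma$ on this half-interval to the state $e((2n+1)T)$ is well defined and Lipschitz for the $L^2$ norms, uniformly in $n$. It sends zero to zero. Kirszbraun's theorem extends it to a map $\mathcal R_n$ on the whole output space, with the same Lipschitz constant.

The control law has three steps.

1. Apply $u=0$ on the first half of $I_n$ and record $y$.
2. Compute $\hat e_n=\mathcal R_n(y)$.
3. On the second half of $I_n$, apply a control from Theorem 2 that drives the undisturbed model from $\hat e_n$ to zero.

On the first half, compare $e$ with the undisturbed solution starting from $e(2nT)$. The energy estimate and the trace theorem show that their states and outputs differ by at most $Cd_n$. Hence $\|\hat e_n-e((2n+1)T)\|\le Cd_n$, where $C$ may now depend on $T$.

On the second half, $e$ and the planned trajectory have the same boundary input, so they remain within $Cd_n$ of each other. The planned trajectory is bounded by $C\|\hat e_n\|$ and ends at zero. This proves (11). ∎

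For the agents of [4], the law needs neither $f$ nor $z_l$. For the nonlinear agents (1), knowing $F$ means knowing the leader's trajectory over the current interval $I_n$.

The robustness in (11) allows the rough gains to be truncated.

**Corollary 2.** *Consider an undirected leader-connected graph. Fix $\Omega,\Gamma,\mathcal B,\ell$, nominal edge gains $g^0$, a tolerance $\varepsilon>0$ and a rate $\lambda>0$. There are trigonometric polynomial edge gains, uniformly within $\varepsilon$ of $g^0$, with the following property. For every $F$ of class (N) with constant $\ell$, a model-based feedback from $Me|_\Gamma$ gives*
$$\|e(t)\|\le Ce^{-\lambda t}\|e(0)\|\qquad\text{for all }e(0)\text{ and all }t\ge0.$$

*Proof.* Let $w$ be $g^0$ plus a small nonzero multiple of (4). Design the law of Theorem 4 for $w$ with $T=1/2$, and run the network with a partial sum of the series.

The mismatch is a disturbance with $\|\zeta(t)\|\le\rho\|e(t)\|$, where $\rho\to0$ as more terms are kept. If $C_1\rho\le1/2$, then (11) gives
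$$\sup_{I_n}\|e\|\le2C_1\|e(n)\|,\qquad\|e(n+1)\|\le2C_1^2\rho\,\|e(n)\|.$$
Keep enough terms that also $2C_1^2\rho\le e^{-\lambda}$. ∎

These smooth gains depend on $\ell$, so Corollary 2 is consistent with Theorem 3.

## V. Examples

*A resonant pair.* Take two linked agents of [4] on $(0,1)$, with $\beta=1$ and agent $1$ pinned at $x=0$. Use the constant common gain $g=-\pi^2/2$. The function
$$p(x)=(\cos\pi x-1,\ \cos\pi x+1)$$
satisfies $p''+gLp=-\pi^2p$, the Neumann conditions, and $p_1(0)=0$. Under every control,
$$\frac d{dt}\langle e,p\rangle=(\alpha-\pi^2)\langle e,p\rangle.$$
So this network is never exactly synchronizable, and for $\alpha\ge\pi^2$ it is not even asymptotically synchronizable. By Corollary 1(b), adding any nonzero multiple of (4) to $g$ makes it exactly synchronizable for every $\alpha$ and every $T$.

*The five-agent network of [4].* Its edges are $\{1,3\}$, $\{2,4\}$, $\{3,4\}$ and $\{4,5\}$. In [4], three agents are pinned and the sufficient condition is $\alpha<3\pi^2/20$. With rough gains, Theorem 2 gives the following.

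| Gains | Pinned agents | All agents of class (L) | All agents of class (N) |
|---|---|---|---|
| common | $1$ | no | no |
| common | $2$ | yes | no |
| common | $1,2$ | yes | yes |
| node or edge | any one | yes | yes |

In the first row, $\mathbf b_2-\mathbf b_5$ is an eigenvector of $L$ orthogonal to $\mathbf b_1$. In the second, the Kalman matrix has full rank, but $\mathcal Z=\operatorname{span}\{\mathbf b_2,\mathbf b_4,\mathbf b_3+\mathbf b_5\}$. In the third, the rule defining $\mathcal Z$ produces $\mathbf b_3$, $\mathbf b_4$ and then $\mathbf b_5$. The last row follows from Corollary 1(a) and $\mathcal Z\subset\mathcal K$.

## VI. Conclusion and future outlook

With rough coupling gains, exact synchronizability of a partially boundary-controlled parabolic network is decided by finite-dimensional linear algebra. With one gain per agent, leader-connectedness is enough for all globally Lipschitz agents. Theorem 3 shows that, with one pinned agent, Lipschitz gains of one sign bounded away from zero cannot have this property.

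The proofs give existence of the controls and feedback laws, but no numerical design. The exponent $\mu$ in (10) decreases geometrically with $N$, so the resulting constants are large. Natural next questions are their true dependence on the graph, finite-dimensional implementations of the feedback, and Dirichlet actuation.

## References

[1] M. A. Demetriou, "Synchronization and consensus controllers for a class of parabolic distributed parameter systems," *Systems Control Lett.*, vol. 62, 2013.

[2] A. Pilloni, A. Pisano, Y. Orlov, and E. Usai, "Consensus-based control for a network of diffusion PDEs with boundary local interaction," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] F. Ferrante, G. Casadei, and C. Prieur, "Synchronization of identical boundary-actuated semilinear infinite-dimensional systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] A. Kabalan, F. Ferrante, G. Casadei, A. Cristofaro, and C. Prieur, "Leader-follower synchronization of a network of boundary-controlled parabolic equations with in-domain coupling," *IEEE Control Syst. Lett.*, vol. 6, 2022, doi:10.1109/LCSYS.2021.3136097.

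[5] M. González-Burgos and L. de Teresa, "Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force," *Port. Math.*, vol. 67, 2010.

[6] E. Fernández-Cara, M. González-Burgos, and L. de Teresa, "Boundary controllability of parabolic coupled equations," *J. Funct. Anal.*, vol. 259, 2010.

[7] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos, and L. de Teresa, "The Kalman condition for the boundary controllability of coupled parabolic systems. Bounds on biorthogonal families to complex matrix exponentials," *J. Math. Pures Appl.*, vol. 96, 2011.

[8] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos, and L. de Teresa, "Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences," *J. Funct. Anal.*, vol. 267, 2014.

[9] F. Alabau-Boussouira, "Controllability of cascade coupled systems of multi-dimensional evolution PDE's by a reduced number of controls," arXiv:1109.6645, 2011.

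[10] A. Benabdallah, F. Boyer, M. González-Burgos, and G. Olive, "Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains," *SIAM J. Control Optim.*, vol. 52, 2014.

[11] G. Olive, "Boundary approximate controllability of some linear parabolic systems," *Evol. Equ. Control Theory*, vol. 3, 2014.

[12] M. Hairer and N. S. Pillai, "Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths," *Ann. Probab.*, vol. 41, 2013.

[13] S. Kuksin, V. Nersesyan, and A. Shirikyan, "Exponential mixing for a class of dissipative PDEs with bounded degenerate noise," *Geom. Funct. Anal.*, vol. 30, 2020.

[14] L. Miller, "A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 14, 2010.

[15] C. Fabre, J.-P. Puel, and E. Zuazua, "Approximate controllability of the semilinear heat equation," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 125, 1995.

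[16] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, and A.-L. Barabási, "The fundamental advantages of temporal networks," *Science*, vol. 358, 2017.

[17] E. M. Ouhabaz, *Analysis of Heat Equations on Domains*. Princeton University Press, 2005.

[18] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser, 1995.

[19] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*. Seoul National University, 1996.

[20] E. Fernández-Cara, M. González-Burgos, S. Guerrero, and J.-P. Puel, "Null controllability of the heat equation with boundary Fourier conditions: the linear case," *ESAIM Control Optim. Calc. Var.*, vol. 12, 2006.

[21] Z. Sun, S. S. Ge, and T. H. Lee, "Controllability and reachability criteria for switched linear systems," *Automatica*, vol. 38, 2002.

[22] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Control*, vol. 59, 2014.
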